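\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{defin}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fV}{\mathfrak{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Istr}{I_{\mathrm{str}}}
\newcommand{\Isem}{I_{\mathrm{sem}}}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}

\title{On the Secure Capacity of Single-Source Multiple Unicast Traffic under Adaptive Leakage from All Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
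\maketitle

\begin{abstract}
A source sends independent messages to $m$ destinations over a directed acyclic network with unit-capacity edges, and only the source has randomness. Let $M_\cA$ be the min-cut capacity to a set $\cA$ of destinations and $R_\cA$ their sum rate. For $m=2$ and an eavesdropper who reads any $k$ edges, Agarwal, Cardone and Fragouli showed that the secure capacity region is $R_\cA\le[M_\cA-k]^+$. This paper determines the region for every $m$ against a much stronger eavesdropper, who has access to all edges. Over $n$ network uses she adaptively obtains $\kappa n$ symbols, each an arbitrary function of the entire contents of any $c$ edges. Linear codes achieve no positive rate against her. Under strong secrecy for uniform messages, the capacity region is shown to be $R_\cA\le[M_\cA-\kappa]^+$, with rate zero for each destination whose min-cut capacity is at most $\kappa+c$. Under semantic security it is $R_\cA\le[M_\cA-\kappa-c]^+$. Both regions are achieved with zero error and exponentially small leakage, by non-explicit codes that are also perfectly secret against any $\lfloor\kappa\rfloor$ whole edges.
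\end{abstract}

\section{Introduction}

Secure network coding~\cite{CY} rests on the assumption that the adversary is absent from most of the network: she sees everything on $k$ edges and nothing elsewhere. For a single source with a private message for each of $m$ destinations, Agarwal, Cardone and Fragouli~\cite{ACF} proved the outer bound
\begin{align}
\label{eq:acf}
R_\cA\le[M_\cA-k]^+,\qquad\forall\cA\subseteq[m],
\end{align}
where $R_\cA$ and $M_\cA$ are the sum rate and the min-cut capacity to the destinations in $\cA$. Their main theorem~\cite[Theorem 2]{ACF} states that~\eqref{eq:acf} is the secure capacity region when $m=2$.

In this paper we remove both the restriction on $m$ and the assumption of limited presence. The adversary may compute on the contents of every edge. She is limited only in the total amount that she extracts, and in the number of edges that enter any one computation. A constant number of extracted symbols then breaks every linear code, whatever its block length. We characterize the secure capacity region against this adversary.

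\subsection{Related Work}

Cai and Yeung~\cite{CY} found the secure multicast capacity. El Rouayheb et al.~\cite{ESS} obtained it by placing the coset code of Ozarow and Wyner~\cite{OW} on top of a linear network code. For multiple unicast traffic, the sequel~\cite{ACF2} to~\cite{ACF} proves that~\eqref{eq:acf} is tight on separable networks in several further cases, including $k=1$ and $m=3$. Cai and Hayashi~\cite{CH} allow the wiretapped edges to be chosen adaptively. With unequal edge capacities~\cite{CHK} or with randomness at intermediate nodes~\cite{HHLK}, the problem is hard even for one destination. In all of these works the adversary reads whole edges.

Leakage from all shares has been studied in secret sharing~\cite{DP,BDIR}. Our adversary is the bounded collusion protocol of Kumar, Meka and Sahai~\cite{KMS}, with edges in place of shares. Explicit schemes are given in~\cite{KMS,CGG,CKOS}, and a lower bound on the share size in~\cite{NS}. These works concern one secret and a dealer who chooses all shares freely. In a network, the contents of the edges are tied together by the topology, and several messages must be decoded from overlapping views.

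Several known ideas enter our proofs. A random function is a good extractor~\cite{CG}, and its use as a leakage-resilient decoder appears in~\cite{DDV}. Our second-moment estimate is the usual one for distributed random binning (compare~\cite{YAG}). Doubly exponential concentration was used for wiretap channels of type II in~\cite{GCP}. The design of a linear scheme through its decoding vectors follows~\cite{ACF}. The two secrecy metrics that we use are compared in~\cite{BTV}, and Boche et al.~\cite{BCCG} gave a general arbitrarily varying wiretap channel for which they lead to different capacities.

\subsection{Contributions}

We consider directed acyclic networks with unit-capacity edges, one source, any number of destinations, and randomness at the source only. A $(\kappa,c)$-attack extracts $\kappa n$ symbols, each computed from at most $c$ edges.
\begin{enumerate}
\item We determine the capacity region against $(\kappa,c)$-attacks for all $\kappa>0$ and $c\ge1$, under both strong secrecy and semantic security (Theorem~\ref{thm:cap}). Under strong secrecy, $c$ only decides which destinations can be served. Under semantic security, it is subtracted from every min-cut.
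\item We design codes that do not depend on $(\kappa,c)$, decode with zero error, and keep perfect secrecy against whole edges (Theorem~\ref{thm:code}). In particular, for every $m$, the region~\eqref{eq:acf} is achieved by codes that are perfectly secret against any $k$ edges and also strongly secure against all $(\kappa,1)$-attacks with $\kappa<k$. This contains~\cite[Theorem 2]{ACF}. The codes are obtained by random coding, and we make no claim about their complexity.
\item We extend the strong secrecy result to unequal integer edge capacities, provided that every min-cut capacity exceeds $\kappa$ plus $c$ times the largest edge capacity (Corollary~\ref{cor:unequal}).
\end{enumerate}

\subsection{Paper Organization}

Section~\ref{sec:setup} defines the network and the adversary. Section~\ref{sec:outer} proves the outer bounds, and Section~\ref{sec:scheme} gives the scheme that meets them. Section~\ref{sec:disc} contains comparisons and the extension to unequal capacities. Two lemmas used by the scheme are proved in the appendices.

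\section{Setup and problem formulation}
\label{sec:setup}

We write $[m]=\{1,\dots,m\}$ and $[x]^+=\max\{0,x\}$. For rates and message lengths, a set subscript denotes a sum, as in $R_\cA=\sum_{i\in\cA}R_i$. For random variables it denotes a tuple. Information is measured in base $q$, and $H_2$ is the binary entropy function in that base.

The network is a directed acyclic graph with edge set $\cE$, in which parallel edges are allowed. Each edge carries one symbol of $\F_q$ per use. The source $S$ has no incoming edges, and the destinations $D_1,\dots,D_m$ have no outgoing edges. For $\cA\subseteq[m]$, $M_\cA$ is the least number of edges whose removal separates $S$ from all $D_i$ with $i\in\cA$.

A code of block length $n$ has messages $W_i\in\F_q^{b_i}$, of rates $b_i/n$, and we put $W=W_{[m]}$. Edge $e$ carries $X_e^n\in\F_q^n$. If $e$ leaves $S$, this is a function of $W$ and of unlimited private randomness. Otherwise it is a deterministic function of the contents of the edges that enter the tail of $e$. All codes have zero error: $D_i$ always recovers $W_i$ from its incoming edges. A code is \emph{perfectly secret against $k$ edges} if, for each $\cZ\subseteq\cE$ with $|\cZ|\le k$, the law of $X_\cZ^n$ is the same for all values of $W$.

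\begin{defin}[Attack]
Let $\kappa>0$ be real and $c\ge1$ an integer. A \textbf{$(\kappa,c)$-attack} consists of $\lfloor\kappa n\rfloor$ queries. In each query the eavesdropper Eve chooses, based on the earlier answers, a set $\cZ$ of at most $c$ edges and a function $f:\F_q^{n|\cZ|}\to\F_q$, and learns $f(X_\cZ^n)$. The sequence $T$ of answers is the \textbf{transcript}.
\end{defin}

Eve knows the code. Reading $k$ edges is one particular $(k,1)$-attack. A randomized attack is a mixture of deterministic ones, so it cannot increase the leakages defined next.

\begin{defin}[Secure Capacity Regions]
For a given code, let $\Istr(\kappa,c)$ be the maximum of $I(W;T)$ over all $(\kappa,c)$-attacks when $W$ is uniform. Let $\Isem(\kappa,c)$ be the maximum over all such attacks and all laws of $W$. The \textbf{strong secrecy region} $\mathcal R_{\mathrm{str}}(\kappa,c)$ is the closure of the set of limiting rate tuples of code sequences with $n\to\infty$ and $\Istr(\kappa,c)\to0$. The \textbf{semantic security region} $\mathcal R_{\mathrm{sem}}(\kappa,c)$ is defined in the same way with $\Isem$.
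\end{defin}

These leakages are not divided by $n$. They cannot be exactly zero at positive rates, as Proposition~\ref{prop:linear} will show.

\section{Outer bound}
\label{sec:outer}

We derive the outer bounds from three attacks on a min-cut. The first is the cut-set argument of~\cite[Theorem 1]{ACF}. In the other two, Eve runs the decoder inside her last query.

\begin{thm}
\label{thm:outer}
Every tuple in $\mathcal R_{\mathrm{str}}(\kappa,c)$ satisfies
\begin{subequations}
\label{eq:str}
\begin{align}
R_\cA&\le[M_\cA-\kappa]^+,&&\forall\cA\subseteq[m],\label{eq:str1}\\
R_i&=0,&&\text{whenever }M_{\{i\}}\le\kappa+c.\label{eq:str2}
\end{align}
\end{subequations}
Every tuple in $\mathcal R_{\mathrm{sem}}(\kappa,c)$ satisfies
\begin{align}
\label{eq:sem}
R_\cA\le[M_\cA-\kappa-c]^+,\qquad\forall\cA\subseteq[m].
\end{align}
\end{thm}

\begin{proof}
The constraints define closed sets, so it suffices to consider a code sequence whose rates tend to $(R_1,\dots,R_m)$. Let $\cE_\cA$ be a min-cut for $\cA$. Since only the source has randomness, $W_\cA$ is a function of the $nM_\cA$ symbols on $\cE_\cA$. We extend this decoding function arbitrarily to all values of its argument.

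\emph{Proof of~\eqref{eq:str1}.} Eve reads $s=\min\{\lfloor\kappa n\rfloor,nM_\cA\}$ symbols of the cut. For uniform messages,
\[
b_\cA=I(W_\cA;T)+H(W_\cA|T)\le\Istr(\kappa,c)+nM_\cA-s.
\]
Dividing by $n$ and taking the limit gives~\eqref{eq:str1}.

For the other two bounds, fix $\cZ\subseteq\cE_\cA$ with $|\cZ|=\min\{c,M_\cA\}$. Eve uses all her queries but the last to read as many as possible of the $n[M_\cA-c]^+$ symbols on $\cE_\cA\setminus\cZ$. Her last query can return any $\F_q$-valued function of $X_\cZ^n$ and of the symbols that she has read.

\emph{Proof of~\eqref{eq:str2}.} Let $\cA=\{i\}$, and suppose that $M_{\{i\}}\le\kappa+c$ and $R_i>0$. The integer $n[M_{\{i\}}-c]^+$ is at most $\lfloor\kappa n\rfloor$, so at most one symbol outside $\cZ$ is unread. Replacing it by its most probable value and decoding gives an estimate $\hat W_i$ with $\Pr[\hat W_i=W_i]\ge1/q$. For an independent uniform $v\in\F_q^{b_i}$,
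\[
\Pr[v\cdot\hat W_i=v\cdot W_i]=\frac1q+\Big(1-\frac1q\Big)\Pr[\hat W_i=W_i]\ge\frac1q+\frac{q-1}{q^2}.
\]
Hence, for some fixed $v\ne0$, this probability is at least $1/q+(q-1)/q^2-q^{-b_i}$. Eve asks for $v\cdot\hat W_i$. Since $b_i\to\infty$, she guesses the uniform symbol $v\cdot W_i$ with a constant advantage. By Fano's inequality, $\Istr(\kappa,c)$ is bounded away from zero.

\emph{Proof of~\eqref{eq:sem}.} At most $u=n[M_\cA-\kappa-c]^++2$ symbols of $\cE_\cA\setminus\cZ$ are unread. Decoding with all their possible values gives a list of at most $q^u$ candidates, which always contains $W_\cA$. Draw two message tuples $w,w'$ independently and uniformly. When $w'$ is sent, $w_\cA$ is in the list with probability at most $q^{u-b_\cA}$. Fix a pair $(w,w')$ for which this bound holds, and let Eve ask whether $w_\cA$ is in the list. The answer is always yes when $w$ is sent. If~\eqref{eq:sem} fails, it is yes with vanishing probability when $w'$ is sent. For $W$ uniform on $\{w,w'\}$ we then have $I(W;T)\to\log_q2$.
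\end{proof}

\begin{rem}
The last attack only tests a guess of the message. Such a test is of little use when the message is uniform, which explains why the two bounds differ.
\end{rem}

\section{Capacity achieving scheme for any number of destinations}
\label{sec:scheme}

Our main result is that both outer bounds are tight.

\begin{thm}
\label{thm:cap}
For every network as in Section~\ref{sec:setup}, every $\kappa>0$ and every integer $c\ge1$, the region $\mathcal R_{\mathrm{str}}(\kappa,c)$ is the set of nonnegative tuples that satisfy~\eqref{eq:str}, and $\mathcal R_{\mathrm{sem}}(\kappa,c)$ is the set of nonnegative tuples that satisfy~\eqref{eq:sem}. The regions do not change if the codes must also be perfectly secret against $\lfloor\kappa\rfloor$ and $\lfloor\kappa\rfloor+c$ edges, respectively.
\end{thm}

We deduce it from the next theorem, in which one code sequence serves against all adversaries at once.

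\begin{thm}
\label{thm:code}
Let $R_1,\dots,R_m$ be positive rationals, put
\[
\gamma=\min_{\emptyset\ne\cA\subseteq[m]}(M_\cA-R_\cA),\qquad\mu=\min_{i\in[m]}M_{\{i\}},
\]
and assume that $\gamma>0$. There is a sequence of zero-error codes, linear at the intermediate nodes, with $n\to\infty$ and rates tending to $(R_1,\dots,R_m)$, such that:
\begin{itemize}
\item[(a)] each code is perfectly secret against $\lceil\gamma\rceil-1$ edges;
\item[(b)] $\Istr(\kappa,c)\le q^{-\Omega(n)}$ for every fixed $(\kappa,c)$ with $\kappa<\gamma$ and $\kappa+c<\mu$;
\item[(c)] $\Isem(\kappa,c)\le q^{-\Omega(n)}$ for every fixed $(\kappa,c)$ with $\kappa+c<\gamma$.
\end{itemize}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
The converse is Theorem~\ref{thm:outer}. Take a nonzero tuple that satisfies~\eqref{eq:str} or~\eqref{eq:sem}. Treat the destinations of rate zero as ordinary nodes, and replace each positive rate by a slightly smaller positive rational. Under~\eqref{eq:str}, the new tuple has $\gamma>\kappa$ and $\mu>\kappa+c$. Under~\eqref{eq:sem}, it has $\gamma>\kappa+c$. Apply Theorem~\ref{thm:code} and take the closure.
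\end{proof}

The rest of this section proves Theorem~\ref{thm:code}. The intermediate nodes run a fixed linear code. Each destination applies a randomly chosen function to what it receives, and the source samples an input on which all these functions return the right messages. This resists the attacks, but it hides the messages from whole edges only approximately. To make that secrecy exact, the source switches with exponentially small probability to one of finitely many linear decoders. In that case it samples its input with a bias that cancels the remaining error.

\subsection{The Linear Network Code}

Choose a positive integer $\tau$ such that all $r_i=\tau R_i$ are integers, and put
\[
r=r_{[m]},\qquad a=\tau\gamma,\qquad k=\lceil\gamma\rceil-1.
\]
Then $a$ is an integer and $\tau k\le a-1$. Also $k+1\le\mu$, since $k<\gamma<\mu$.

Let $h$ be the out-degree of $S$. We use the algebraic argument of~\cite{KM}. Assign the unit vectors of length $h$ to the edges that leave $S$. Assign to every other edge a combination, with indeterminate coefficients, of the vectors that enter its tail. For each nonempty $\cA$, Menger's theorem gives $M_\cA$ edge-disjoint paths from $S$ to the destinations in $\cA$. Routing along them shows that some $M_\cA\times M_\cA$ minor of the vectors entering these destinations is a nonzero polynomial. Over a large enough extension $\F$ of $\F_q$, one choice of coefficients makes all these minors nonzero. Fix such a choice with $|\F|>2^{2^{|\cE|}}$, and let $d=[\F:\F_q]$.

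We run $\tau$ copies of this code on packets in $\F^\ell$. This takes $n_0=d\tau\ell$ network uses, and the source input is a matrix $x\in\cX=\F^{\tau h\times\ell}$. Put $N=|\F|^\ell$, so that $q^{n_0}=N^\tau$. Message $w_i$ is an element of $\F^{r_i\times\ell}$, so $b_i=R_in_0$. Only $\ell$ will grow, and no constant below depends on it.

For a subspace $V$ of row vectors in $\F^{\tau h}$, write $x_V=(vx)_{v\in V}$. It takes $N^{\dim V}$ values. The contents of an edge set $\cZ$ are equivalent to $x_{V_\cZ}$, where $V_\cZ$ is the span of its coding vectors and $\dim V_\cZ\le\tau|\cZ|$. Let $U_i$ be this subspace for the edges that enter $D_i$, and let $U_\cA=\sum_{i\in\cA}U_i$. Since $\dim U_\cA\ge\tau M_\cA$,
\begin{align}
\label{eq:dim}
\dim U_\cA\ge r_\cA+a\quad(\cA\ne\emptyset),\qquad\dim U_i\ge\tau\mu.
\end{align}

Let $\nu$ be the uniform law on $\cX$, and let $\avg{\phi}$ be the $\nu$-average of a real function $\phi$. Let $E_V\phi$ be its conditional average given $x_V$. We call $\phi$ \emph{$V$-measurable} if it depends only on $x_V$. The operator $E_V$ averages over translations by $V^\perp=\{x:x_V=0\}$. Since $V^\perp+V'^\perp=(V\cap V')^\perp$, we have
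\begin{align}
\label{eq:commute}
E_VE_{V'}=E_{V\cap V'}.
\end{align}
Let $\fV$ be the family of all intersections of one or more subspaces $V_\cZ$ with $|\cZ|\le k$. It has fewer than $|\F|$ members, each of dimension at most $a-1$.

The next definition describes what Eve knows about $x$ after an attack.

\begin{defin}[Cell]
A \textbf{$c$-cell} is a set of the form $\bigcap_{|\cZ|\le c}\{x\in\cX:x_{V_\cZ}\in\mathcal S_\cZ\}$, where the sets $\mathcal S_\cZ$ are arbitrary.
\end{defin}

The natural logarithm of the number of $c$-cells is at most $2^{|\cE|}N^{\tau c}$.

\subsection{Nonlinear and Linear Decoders}

Given maps $g_i$ from the values of $x_{U_i}$ to $\F^{r_i\times\ell}$, and a message tuple $w$, define
\[
\xi_w(x)=N^r\,\one[g_i(x_{U_i})=w_i\text{ for all }i\in[m]].
\]

\begin{lem}
\label{lem:random}
Let $\theta=\ell^{m+1}$. For all large $\ell$ there are maps $g_1,\dots,g_m$ such that
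\begin{align}
\|E_V\xi_w-1\|_\infty&\le\theta N^{-1/2},\label{eq:A1}\\
\Big|\sqrt{\avg{\one_\cC\xi_w}}-\sqrt{\nu(\cC)}\Big|&\le\theta N^{(\tau c-a)/2},\label{eq:A2}\\
N^{-r}\sum_{w'}\big|\avg{\one_\cC\xi_{w'}}-\nu(\cC)\big|&\le\theta\sqrt{\nu(\cC)}\,\big(N^{-a/2}+N^{\tau(c-\mu)/2}\big)\label{eq:A3}
\end{align}
for all $w$, all $V\in\fV$, all $c\in[|\cE|]$ and all $c$-cells $\cC$.
\end{lem}

The proof is in Appendix~\ref{app:random}. Next, let $\cL$ be the set of matrices $L\in\F^{r\times\tau h}$ with two properties. First, $L$ consists of blocks $L_1,\dots,L_m$, where $L_i$ has $r_i$ rows, all in $U_i$. Second, the $r$ rows are linearly independent modulo each $V\in\fV$. The set $\cL$ does not depend on $\ell$, and $D_i$ can compute $L_ix$. We write $Lx=w$ when $L_ix=w_i$ for all $i$.

\begin{lem}
\label{lem:correct}
There is a constant $K$, independent of $\ell$, with the following property. Let $\xi$ be a function on $\cX$ with $\|E_V\xi-1\|_\infty\le\eta$ for all $V\in\fV$, and suppose that $\delta=K\eta\le1$. Then for every $w$ there are nonnegative functions $\rho_L$, $L\in\cL$, with $\rho_L$ supported on $\{x:Lx=w\}$, such that
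\begin{align}
\label{eq:exact}
E_{V_\cZ}\Big((1-\delta)\xi+\sum_{L\in\cL}\rho_L\Big)=1\qquad\text{whenever }|\cZ|\le k.
\end{align}
\end{lem}

The proof is in Appendix~\ref{app:correct}. Setting aside a small algebraic part to repair a random construction is in the spirit of the absorption method in design theory~\cite{Kee}.

\subsection{Secure Transmission Scheme}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
Take $\ell$ large and fix the maps of Lemma~\ref{lem:random}. Put $\delta=K\theta N^{-1/2}$. By~\eqref{eq:A1}, Lemma~\ref{lem:correct} applies to each $\xi_w$ and gives functions $\rho_{L,w}$.

\emph{Encoding.} Given $w$, the source draws a flag $J\in\{0\}\cup\cL$ and an input $x$ with probabilities
\[
\Pr[J=0,x\,|\,w]=(1-\delta)\xi_w(x)\nu(x),\qquad\Pr[J=L,x\,|\,w]=\rho_{L,w}(x)\nu(x).
\]
These sum to one, by~\eqref{eq:exact} with $\cZ=\emptyset$. The source sends $x$ through the linear network code.

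It then sends $J$, written as a string over $\F_q$ of constant length, to each destination in turn. Each time it splits $J$ into $k+1$ fresh additive shares and routes them over $k+1$ edge-disjoint paths. We call these transmissions the \emph{header}. The block length is $n=n_0+O(1)$, so the rates tend to $(R_1,\dots,R_m)$.

\emph{Decoding.} Destination $D_i$ recovers $J$. It outputs $g_i(x_{U_i})$ if $J=0$, and $L_ix$ if $J=L$. The output is always $w_i$.

\emph{Security against whole edges.} Let $|\cZ|\le k$. By~\eqref{eq:exact}, $x_{V_\cZ}$ is uniform for every $w$. The set $\cZ$ misses at least one share for each destination. The shares that it sees are therefore uniform and independent of $(w,J,x)$. This proves (a).

\emph{Security against attacks.} Fix a $(\kappa,c)$-attack. In both (b) and (c) we have $c<\mu\le|\cE|$. Let $G$ be a random header for the flag $0$. Given $J=0$, the actual header has the law of $G$ and is independent of $(w,x)$.

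Let $\cC_{G,t}$ be the set of inputs $x$ that produce the transcript $t$ when the header is $G$. A transcript determines all the queries that lead to it, and each answer constrains $x_{V_\cZ}$ for one set with $|\cZ|\le c$. Hence each $\cC_{G,t}$ is a $c$-cell. For fixed $G$ these cells partition $\cX$, and their number is at most $s=q^{\lfloor\kappa n\rfloor}=O(N^{\tau\kappa})$. By the Cauchy--Schwarz inequality,
\begin{align}
\label{eq:cs}
\sum_t\sqrt{\nu(\cC_{G,t})}\le\sqrt s.
\end{align}

Let $P_w$ be the law of $T$ given $W=w$. We compare it with the law $P_0(t)=\mathbb E_G\,\nu(\cC_{G,t})$, which does not involve $w$. Keeping only the event $J=0$ gives $P_w(t)\ge(1-\delta)\,\mathbb E_G\avg{\one_{\cC_{G,t}}\xi_w}$. The total variation distance therefore satisfies
\begin{align}
\label{eq:tv}
d_{\mathrm{TV}}(P_w,P_0)=\sum_t[P_0(t)-P_w(t)]^+\le\delta+\epsilon_w,
\end{align}
where
\[
\epsilon_w=\mathbb E_G\sum_t\big|\avg{\one_{\cC_{G,t}}\xi_w}-\nu(\cC_{G,t})\big|.
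\]

For (b), combine~\eqref{eq:A3} with~\eqref{eq:cs} to get
\[
N^{-r}\sum_w\epsilon_w=O\Big(\theta N^{\tau(\kappa-\gamma)/2}+\theta N^{\tau(\kappa+c-\mu)/2}\Big)=q^{-\Omega(n)}.
\]

For (c), let $\zeta=\theta N^{(\tau c-a)/2}$. By~\eqref{eq:A2}, every $c$-cell satisfies $|\avg{\one_\cC\xi_w}-\nu(\cC)|\le\zeta^2+2\zeta\sqrt{\nu(\cC)}$. Since $\zeta\sqrt s=O(\theta N^{\tau(\kappa+c-\gamma)/2})$, we get
\[
\max_w\epsilon_w\le\zeta^2s+2\zeta\sqrt s=q^{-\Omega(n)}.
\]

Let $\epsilon$ be the average of $d_{\mathrm{TV}}(P_W,P_0)$ over $W$. By~\eqref{eq:tv}, $\epsilon\le q^{-\Omega(n)}$ for uniform $W$ in case (b), and for every law of $W$ in case (c). The bound is uniform over attacks. Two laws on $s$ points at distance $\epsilon'$ have entropies that differ by at most $\epsilon'\log_qs+H_2(\epsilon')$, by Fano's inequality applied to a maximal coupling. We compare both $H(T)$ and $H(T|W)$ with the entropy of $P_0$ and use the concavity of $H_2$. For $\epsilon\le1/2$ this gives
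\[
I(W;T)\le2\epsilon\kappa n+2H_2(\epsilon)\le q^{-\Omega(n)},
\]
which proves (b) and (c).
\end{proof}

\section{Comparisons, necessity of nonlinear codes and unequal capacities}
\label{sec:disc}

\subsection{Comparison with the Wiretapping of Whole Edges}

The next statement shows how much more security is available at the rates~\eqref{eq:acf}.

\begin{cor}
\label{cor:acf}
Let $k\ge1$ be an integer, and let $R_1,\dots,R_m$ be positive rationals with $R_\cA<M_\cA-k$ for all $\cA\ne\emptyset$. The codes of Theorem~\ref{thm:code} are perfectly secret against $k$ edges. They satisfy $\Istr(\kappa,1)\le q^{-\Omega(n)}$ for every $\kappa<k$, and $\Istr(k,1)=o(n)$. They also satisfy $\Istr(k,c)\le q^{-\Omega(n)}$ for every $c<\mu-k$.
\end{cor}

\begin{proof}
Here $\gamma>k$ and $\mu\ge k+1$, so Theorem~\ref{thm:code} gives everything except the bound $o(n)$. Each further answer adds at most one symbol of information. Hence $\Istr(k,1)\le\Istr(\kappa,1)+(k-\kappa)n+1$ for every $\kappa<k$, and the bound follows.
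\end{proof}

Perfect secrecy alone needs only the transversal argument in Step~1 of Appendix~\ref{app:correct}. The rest of the construction is what makes the same code resist leakage from all edges. The condition $c<\mu-k$ is sharp, by~\eqref{eq:str2}.

As an example, consider the three-destination network of~\cite[Fig.~3]{ACF}. It has $M_\cA=4$ for $|\cA|=1$ and $M_\cA=6$ for $|\cA|\ge2$. Against $(2,1)$-attacks, the strong secrecy region is given by $R_i\le2$ and $R_1+R_2+R_3\le4$, exactly as for two wiretapped edges. The semantic security region is the cube $R_i\le1$. Against $(2,2)$-attacks, both regions shrink to the origin.

\subsection{Necessity of Nonlinear Codes}

The schemes of~\cite{CY,ACF,ACF2} are linear and have zero leakage against whole edges. Neither property can be kept against $(\kappa,c)$-attacks. The attack on linear codes below is familiar from secret sharing~\cite{BDIR}.

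\begin{prop}
\label{prop:linear}
Suppose that $b_i\ge1$ and $\lfloor\kappa n\rfloor\ge M_{\{i\}}$ for some $i$. Then $\Istr(\kappa,1)>0$. If the intermediate nodes and the decoder of $D_i$ are $\F_q$-linear, then $\Istr(\kappa,1)\ge1$.
\end{prop}

\begin{proof}
The contents of a min-cut for $D_i$ determine $W_i$. Hence they have a value whose probability depends on the message. Eve tests for this value with one query per edge, and so obtains positive information. In the linear case, the first symbol of $W_i$ is a sum of linear forms, one for each edge of the cut. Eve asks for these forms and learns that symbol.
\end{proof}

\subsection{Unequal Edge Capacities}

When whole edges of unequal capacities are wiretapped, the cut-set bound is not achievable in general~\cite{CHK}. When Eve's budget is counted in symbols, it is achievable provided that no $c$ edges carry too much of a cut.

\begin{cor}
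\label{cor:unequal}
Let the edges have integer capacities at most $\mathsf C$, let $M_\cA$ be the minimum total capacity of a cut, and let each query see the full contents of up to $c$ edges. If $M_{\{i\}}>\kappa+c\,\mathsf C$ for all $i$, then $\mathcal R_{\mathrm{str}}(\kappa,c)$ is the set of nonnegative tuples with $R_\cA\le M_\cA-\kappa$ for all $\cA\ne\emptyset$.
\end{cor}

\begin{proof}
Split every edge into parallel unit edges. A $(\kappa,c)$-attack on the original network is a $(\kappa,c\,\mathsf C)$-attack on the new one, so Theorem~\ref{thm:cap} gives achievability. The proof of~\eqref{eq:str1} only reads single symbols, and it gives the converse.
\end{proof}

\appendices

\section{Proof of Lemma~\ref{lem:random}}
\label{app:random}

We use three tail bounds. Let $\Sigma$ be a sum of independent variables with values in $[0,\Delta]$, and let $\sigma$ be its mean. If $\sigma\le\Delta$, then $\mathbb Ee^{\Sigma/\Delta}\le e^{(e-1)\sigma/\Delta}\le e^2$, and hence
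\begin{align}
\label{eq:chernoff}
\Pr[\Sigma>\lambda\Delta]\le e^{2-\lambda}.
\end{align}
For any $\sigma$, Bernstein's inequality~\cite{BLM} gives $|\Sigma-\sigma|\le\sqrt{2\sigma\Delta t}+\Delta t$, except with probability $2e^{-t}$. We use $|\sqrt\Sigma-\sqrt\sigma|\le|\Sigma-\sigma|/\sqrt\sigma$ if $\sigma\ge\Delta t$, and $|\sqrt\Sigma-\sqrt\sigma|\le\sqrt{|\Sigma-\sigma|}$ otherwise. This yields
\begin{align}
\label{eq:bernstein}
\Pr\big[|\sqrt\Sigma-\sqrt\sigma|>3\sqrt{\Delta t}\big]\le2e^{-t}.
\end{align}
Finally, let $\Phi$ be a function of independent variables that changes by at most $d_j$ when the $j$th variable is changed. McDiarmid's inequality~\cite{BLM} states that $\Pr[\Phi>\mathbb E\Phi+u]\le\exp(-2u^2/\sum_jd_j^2)$.

Choose all values $g_i(y)$ independently and uniformly, and put $\lambda=\ell^2$. We show that~\eqref{eq:A1}--\eqref{eq:A3} hold with probability $1-o(1)$.

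\emph{Step 1: No value of a decoder has much influence.} We expose $g_1,\dots,g_m$ in turn. For $0\le j\le m$ and $\cB\subseteq[m]$, let $u(\cB)=\dim U_\cB$ and
\begin{align*}
\xi_w^{(j)}(x)&=\prod_{i\le j}N^{r_i}\one[g_i(x_{U_i})=w_i],\\
\beta_j(\cB)&=\max_{\cA\subseteq[j]}\{r_\cA-u(\cA\cup\cB)+u(\cB)\}.
\end{align*}
Here $\xi_w^{(0)}=1$ and $\beta_0=0$. Let $\mathsf G_j$ be the event that
\[
\|E_{U_\cB}\xi_w^{(j)}\|_\infty\le\lambda^jN^{\beta_j(\cB)}\qquad\text{for all }w\text{ and }\cB.
\]
It depends only on $g_1,\dots,g_j$, and $\mathsf G_0$ always holds.

Fix $g_1,\dots,g_{j-1}$ satisfying $\mathsf G_{j-1}$. Fix also $w$, $\cB$, a value $z$ of $x_{U_\cB}$, and any set $\cC\subseteq\cX$. Write $\avg{\cdot}_z$ for the average over $\{x:x_{U_\cB}=z\}$. Then
\begin{align}
\label{eq:sum}
\avg{\one_\cC\xi_w^{(j)}}_z=\sum_y\big\langle\one_\cC\,\xi_w^{(j-1)}\,\one[x_{U_j}=y]\big\rangle_z\,N^{r_j}\,\one[g_j(y)=w_j].
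\end{align}
The summands are independent, and the sum has mean $\avg{\one_\cC\xi_w^{(j-1)}}_z$.

Given $x_{U_\cB}=z$, each possible value $y$ has probability $N^{u(\cB)-u(\cB\cup\{j\})}$. Given both $z$ and $y$, the average of $\xi_w^{(j-1)}$ is at most $\lambda^{j-1}N^{\beta_{j-1}(\cB\cup\{j\})}$, by $\mathsf G_{j-1}$. Multiplying these two quantities by $N^{r_j}$ shows that each summand is at most
\begin{align}
\label{eq:term}
\lambda^{j-1}\max_{\cA\subseteq[j],\ j\in\cA}N^{r_\cA-u(\cA\cup\cB)+u(\cB)}.
\end{align}

Take $\cC=\cX$. The mean and all summands of~\eqref{eq:sum} are then at most $\lambda^{j-1}N^{\beta_j(\cB)}$. There are $e^{O(\ell)}$ triples $(w,\cB,z)$, so by~\eqref{eq:chernoff} the event $\mathsf G_j$ fails with conditional probability at most $e^{O(\ell)-\ell^2}$. Hence $\mathsf G_0,\dots,\mathsf G_m$ all hold with probability $1-o(1)$.

\emph{Step 2: Proof of~\eqref{eq:A1} and~\eqref{eq:A2}.} Take $\cB=\emptyset$ in~\eqref{eq:sum}. By~\eqref{eq:dim}, the bound~\eqref{eq:term} is at most $\Delta=\lambda^{m-1}N^{-a}$, whatever the set $\cC$.

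Let $\mathcal F$ be a fixed family of subsets of $\cX$, and put $t=\lambda+\ln|\mathcal F|$. For each $j$, condition on $g_1,\dots,g_{j-1}$ satisfying $\mathsf G_{j-1}$, and apply~\eqref{eq:bernstein} to every $w$ and every $\cC\in\mathcal F$. Apart from the failure of some $\mathsf G_j$, the total failure probability is at most $2mN^re^{-\lambda}=o(1)$. Adding the $m$ deviations gives
\begin{align}
\label{eq:hell}
\Big|\sqrt{\avg{\one_\cC\xi_w}}-\sqrt{\nu(\cC)}\Big|\le3m\sqrt{\Delta t}\qquad\text{for all }w\text{ and }\cC\in\mathcal F.
\end{align}

We use this for a constant number of families. For the family of $c$-cells we have $t=O(N^{\tau c})$, and~\eqref{eq:A2} follows for large $\ell$. For the family of nonempty sets $\{x:x_V=z\}$ with $V\in\fV$, we have $t=O(\lambda)$ and $\nu(\cC)\ge N^{1-a}$. On such a set, $E_V\xi_w$ equals $\avg{\one_\cC\xi_w}/\nu(\cC)$. Dividing~\eqref{eq:hell} by $\sqrt{\nu(\cC)}$ gives $|\sqrt{E_V\xi_w}-1|=O(\ell^mN^{-1/2})$, and~\eqref{eq:A1} follows for large $\ell$.

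\emph{Step 3: Proof of~\eqref{eq:A3}.} Fix a nonempty $c$-cell $\cC$, and let $p=\nu(\cC)$. Write $g(x)=(g_i(x_{U_i}))_{i\in[m]}$. The left side of~\eqref{eq:A3} is
\[
\Phi=\sum_w\big|\nu(\cC\cap\{g=w\})-pN^{-r}\big|.
\]
Over the choice of the maps, $\mathbb E\,\xi_w(x)=1$ and $\mathbb E\,\xi_w(x)\xi_w(x')=N^{r_\cB}$, where $\cB=\{i:x_{U_i}=x'_{U_i}\}$. For fixed $x$ and $\cB$, a uniform $x'$ agrees with $x$ on $U_\cB$ with probability $N^{-u(\cB)}$. By~\eqref{eq:dim},
\[
\operatorname{Var}\avg{\one_\cC\xi_w}\le\sum_{\cB\ne\emptyset}pN^{r_\cB-u(\cB)}\le2^mpN^{-a},
\]
and therefore $\mathbb E\Phi\le\sqrt{2^mpN^{-a}}$.

Changing one value $g_i(y)$ changes $\Phi$ by at most $2p_{i,y}$, where $p_{i,y}=\nu(\cC\cap\{x_{U_i}=y\})$. We have $\sum_yp_{i,y}=p$, and $p_{i,y}\le N^{-\tau\mu}$ by~\eqref{eq:dim}. Thus $\sum_{i,y}(2p_{i,y})^2\le4mpN^{-\tau\mu}$. By McDiarmid's inequality,
\[
\Phi\le\sqrt{2^mpN^{-a}}+\sqrt{2mptN^{-\tau\mu}}
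\]
except with probability $e^{-t}$. Taking $t=\lambda+2^{|\cE|}N^{\tau c}$ allows a union bound over all $c$ and all $c$-cells. This gives~\eqref{eq:A3} for large $\ell$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:correct}}
\label{app:correct}

A correction to the marginal on one subspace disturbs the marginals on the others. We show that, with a suitable linear decoder, the disturbance lives on subspaces of smaller dimension. The corrections therefore end after a constant number of rounds.

\emph{Step 1: Linear decoders with one spare dimension.} Suppose that each $V\in\fV$ is enlarged to a subspace $V^+\supseteq V$ of dimension at most $a$. We claim that some $L\in\cL$ has rows that are linearly independent modulo every $V^+$. In particular, $\cL$ is not empty.

Rado's theorem~\cite{Rado} states that linearly independent vectors can be chosen, one from each of the subspaces $Y_1,\dots,Y_r$, if and only if $\dim\sum_{j\in\mathcal J}Y_j\ge|\mathcal J|$ for all $\mathcal J\subseteq[r]$. Fix $V$, and apply the theorem in $\F^{\tau h}/V^+$ to $r_i$ copies of the image of $U_i$, for each $i$. By~\eqref{eq:dim}, the image of $U_\cA$ has dimension at least $r_\cA$, so the condition holds.

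Now write each row of $L_i$ in a basis of $U_i$, with its own indeterminate coefficients. By the previous paragraph, for each $V$ some $r\times r$ minor of $L$ modulo $V^+$ is a nonzero polynomial. It has degree at most one in each indeterminate. The product of these minors has degree at most $|\fV|<|\F|$ in each indeterminate, so it is nonzero at some point over $\F$. This proves the claim.

\emph{Step 2: One operator for all marginals.} Define
\[
\Pi=I-\prod_{|\cZ|\le k}(I-E_{V_\cZ})=\sum_{V\in\fV}\alpha_VE_V,
\]
where the integers $\alpha_V$ come from expanding the product with~\eqref{eq:commute}. They do not depend on $\ell$. The operators $E_{V_\cZ}$ are commuting projections, so
\begin{align}
\label{eq:pi}
E_{V_\cZ}\Pi=\Pi E_{V_\cZ}=E_{V_\cZ}\qquad\text{whenever }|\cZ|\le k.
\end{align}
In particular $\Pi1=1$, that is, $\sum_V\alpha_V=1$.

Fix $w$, and put $\omega_L(x)=N^r\one[Lx=w]$ for $L\in\cL$. Under $\nu$, the matrix $Lx$ is uniform and independent of $x_V$ for each $V\in\fV$. Hence
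\begin{align}
\label{eq:omega}
E_V\omega_L=1\quad(V\in\fV),\qquad\Pi\omega_L=1.
\end{align}

\emph{Step 3: Correction by induction on the dimension.} Let $Y$ be a subspace of some member of $\fV$. We claim that there is a constant $K_Y$, independent of $\ell$ and $w$, such that every $Y$-measurable $\phi$ can be written as
\begin{align}
\label{eq:rep}
\phi=\Pi\Big(\sum_{L\in\cL}\psi_L\omega_L\Big),\qquad\max_L\|\psi_L\|_\infty\le K_Y\|\phi\|_\infty,
\end{align}
for some real functions $\psi_L$.

We use induction on $\dim Y$. If $Y\subseteq V$, put $V^+=V$. Otherwise, let $V^+$ be the span of $V$ and one vector of $Y\setminus V$. In both cases $\dim V^+\le a$. Let $L$ be given by Step~1, and let $\Lambda$ be its row space. By~\eqref{eq:pi} we have $\Pi\phi=\phi$, so
\begin{align}
\label{eq:resid}
\phi=\Pi(\phi\,\omega_L)+\sum_{V\in\fV}\alpha_V\big(E_V\phi-E_V(\phi\,\omega_L)\big).
\end{align}
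If $Y\subseteq V$, then $E_V(\phi\,\omega_L)=\phi\,E_V\omega_L=\phi=E_V\phi$, and the term of $V$ vanishes. This settles the base case $Y=0$.

Suppose that $Y\not\subseteq V$. By~\eqref{eq:commute}, $E_V\phi$ is $(V\cap Y)$-measurable, and $\dim(V\cap Y)<\dim Y$. The product $\phi\,\omega_L$ is $(Y+\Lambda)$-measurable, so $E_V(\phi\,\omega_L)$ is $(V\cap(Y+\Lambda))$-measurable. The space $V+Y+\Lambda$ contains $V^+\oplus\Lambda$, which has dimension $\dim V+1+r$. Therefore
\[
\dim\big(V\cap(Y+\Lambda)\big)\le\dim V+(\dim Y+r)-(\dim V+1+r)=\dim Y-1.
\]
Both functions have sup norm at most $\|\phi\|_\infty$. For the second one, this follows from $\omega_L\ge0$ and~\eqref{eq:omega}.

The induction hypothesis thus applies to every remaining function in the sum in~\eqref{eq:resid}. Adding their representations to the first term gives~\eqref{eq:rep}. The matrix $L$ and the subspaces involved depend only on $Y$, and so does the constant.

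\emph{Step 4: Conclusion.} Put
\[
\phi=(1-\delta)(1-\Pi\xi)=(1-\delta)\sum_{V\in\fV}\alpha_V(1-E_V\xi).
\]
Each function $1-E_V\xi$ is $V$-measurable and has sup norm at most $\eta$. By Step~3, $\phi=\Pi(\sum_L\psi_L\omega_L)$ with $\|\psi_L\|_\infty\le K_0\eta$, where $K_0=\sum_V|\alpha_V|K_V$. Set $K=|\cL|K_0$ and
\[
\rho_L=\Big(\frac{\delta}{|\cL|}+\psi_L\Big)\omega_L.
\]
These functions are nonnegative and have the required supports. By~\eqref{eq:omega},
\[
\Pi\Big((1-\delta)\xi+\sum_L\rho_L\Big)=(1-\delta)\Pi\xi+\delta+\phi=1.
\]
Applying $E_{V_\cZ}$ and using~\eqref{eq:pi} gives~\eqref{eq:exact}. \hfill$\square$

\end{document}
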